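# Locating the Buffer: Signed Rectified Flow as a Near-Optimal Transport Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Rectified Flow (Signed RF), due to Liao, Su, Chen and Liu, converts a signed target $\mu=(1+\alpha)\pi_1^+-\alpha\pi_1^-$ into a probability law. It discards the negative mass together with an equal amount of positive *buffer* mass. Its sampling theorem assumes that trajectories neither explode nor approach degenerate zeros, stops before the terminal time, and does not locate the buffer. We strengthen the theorem in all three respects. Both assumptions hold automatically. The sampler has a terminal law, dominated by the positive part of $\mu$, and the exact truncation formula holds for its absolutely continuous part. Finally, for targets with second moments and every cost $|x-y|^\theta$ with $0<\theta<1$, the terminal law is within a factor $O_\theta((d+L)^{\theta/2})$ of the best probability approximation to $\mu$. Here $d$ is the dimension and $L$ is an explicit logarithm. We prove a matching lower bound. For the Wasserstein-1 distance, our upper and lower bounds differ by one factor of $L$.

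## 1 Introduction

A generator that suppresses unwanted outputs should still produce the wanted ones. A guarantee for negative guidance therefore has two jobs: to show that the unwanted mass is removed, and to control what else is removed with it.

Signed RF [1] addresses the first job by running Rectified Flow [2] toward the signed target

$$\mu=(1+\alpha)\pi_1^+-\alpha\pi_1^-,\qquad \alpha>0 .$$

The main theorem of [1] says that, for $t<1$, the sampling density equals the signed marginal on a *reachable region* and vanishes elsewhere. It relies on two hypotheses about the trajectories themselves, and it does not cover $t=1$, when samples are returned. It also leaves the second job open. The sampling law is shown there to be optimal in total variation, but so is every probability law below the positive part of the signed marginal. For example, if $\mu=\delta_{-1}-\delta_0+\delta_D$, total variation cannot distinguish deleting the neighboring atom at $-1$ from deleting an arbitrarily distant atom at $D$.

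We remove the hypotheses, identify the terminal law $\nu$, and prove that cancellation is nearly as local as possible. Let $\mathcal W_\theta$ be the Kantorovich–Rubinstein distance with cost $|x-y|^\theta$, where $0<\theta<1$. Our main estimate is

$$\mathcal W_\theta(\mu,\nu)\ \le\ \frac{250}{\theta(1-\theta)}\,(d+L)^{\theta/2}\,\inf_{\rho\text{ probability}}\mathcal W_\theta(\mu,\rho),$$

with the logarithm $L$ defined in (4) below. No smoothness, density or separation condition is imposed on the branches. The power $\theta/2$ is optimal for both $d$ and $L$.

Sec. 2.1 rewrites the sampler in terms of the heat equation. Sec. 2.2 presents the results and their mechanism, and Sec. 2.3 applies them to fidelity and anti-memorization. Sec. 3 gives examples showing sharpness. Appendix A discusses earlier work, and Appendices B and C contain the formal statements and proofs.

## 2 Method

### 2.1 From Signed Rectified Flow to the Heat Flow

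**Signed RF.** Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ on $\mathbb R^d$. As in [1], the source is $\pi_0=\gamma_1$, and $\pi_1^\pm$ are probability measures with finite first moments. These are our only standing hypotheses. Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition and $\|\mu\|=|\mu|(\mathbb R^d)$. The signed marginal and flux are

$$p_t(x)=\int\gamma_{1-t}(x-tw)\,\mu(dw),\qquad j_t(x)=\int\frac{w-x}{1-t}\,\gamma_{1-t}(x-tw)\,\mu(dw). \tag{1}$$

The sampler solves $\dot Z_t=j_t(Z_t)/p_t(Z_t)$ in the set $\{p\ne0\}$, with $Z_0\sim\pi_0$. For $t<1$, let $G_t$ be the set of seeds whose solution exists on $[0,t]$, and let $\Phi_t$ be the flow map. The reachable region is $\Omega_t^r=\Phi_t(G_t)$.

**Heat coordinates.** Put

$$\sigma=\frac{1-t}{t},\qquad Y_\sigma=\frac{Z_t}{t},\qquad u_\sigma=\mu*\gamma_\sigma,\qquad U_\sigma=\frac{\Omega_t^r}{t}.$$

At $x=ty$, Eq. (1) gives $p_t=t^{-d}u_\sigma$ and $j_t/p_t=y+(\sigma/t)\nabla u_\sigma/u_\sigma$. Since $d\sigma/dt=-t^{-2}$,

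$$\frac{dY_\sigma}{d\sigma}=b_\sigma(Y_\sigma),\qquad b_\sigma=-\sigma\frac{\nabla u_\sigma}{u_\sigma},\qquad \partial_\sigma u_\sigma=\sigma\Delta u_\sigma . \tag{2}$$

Sampling runs from $\sigma=\infty$ down to $\sigma=0$. The negative mass at noise level $\sigma$ is

$$M(\sigma)=\int (u_\sigma)_-\,dy .$$

**Distance to a signed target.** For $0<\theta\le1$ and finite signed measures of equal total mass, define

$$\mathcal W_\theta(\eta,\eta')=\inf\Big\{\int|x-y|^\theta\,d\Pi:\ \Pi\ge0\text{ finite},\ \Pi_1-\Pi_2=\eta-\eta'\Big\}, \tag{3}$$

where $\Pi_1,\Pi_2$ are the marginals of $\Pi$. This quantity satisfies the triangle inequality. For probability measures it is the usual optimal transport cost. It is at least $|\int\phi\,d(\eta-\eta')|$ for every bounded $\phi$ with $|\phi(x)-\phi(y)|\le|x-y|^\theta$.

The smallest error that any sampler can achieve is

$$\Delta_\theta=\inf_{\rho\text{ probability}}\mathcal W_\theta(\mu,\rho).$$

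When the branches have second moments, we also set

$$\bar x=\int x\,d\mu,\qquad R^2=\int|x-\bar x|^2\,d|\mu|,\qquad L(\varepsilon)=\log\Big(e+\frac{(1+\alpha)R^\theta}{\varepsilon}\Big). \tag{4}$$

Unless stated otherwise, $L=L(\Delta_\theta)$. If $\Delta_\theta=0$, the results below give $\nu=\mu$.

### 2.2 Sampling Behavior up to the Terminal Time

We establish four properties of the exact dynamics.

- **The sampling law is unconditional (Theorem B.3).** Almost every trajectory exists on $[0,1)$ and stays in the positive region. For every $t<1$, $Z_t$ has density $p_t\mathbf 1_{\Omega_t^r}$.

- **The law extends to $t=1$ (Theorem B.3).** The limit $Z_1$ exists almost surely, and its law satisfies $\nu\le\mu_+$. If $f$ is the density of the absolutely continuous part of $\mu$, then the absolutely continuous part of $\nu$ has density $f\,\mathbf 1_{\Omega_1^r}$, for a terminal reachable region $\Omega_1^r$.

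- **Discarded mass is created in pairs (Proposition B.4).** Call $\beta=\mu_+-\nu$ the buffer. Buffer and negative particles can be paired so that partners leave the zero set at the same time and place. The mass of pairs born at noise levels above $\sigma$ is exactly $M(\sigma)$. Their endpoints define a coupling $\Gamma$ of $\beta$ and $\mu_-$.

- **The pairing is nearly optimal (Theorem B.6).** If the branches have second moments, then
$$\Delta_\theta\le\mathcal W_\theta(\mu,\nu)\le\int|x-y|^\theta\,d\Gamma\le250\,K_\theta\,(d+L)^{\theta/2}\,\Delta_\theta, \tag{5}$$
where $K_\theta=1/(\theta(1-\theta))$ for $\theta<1$, and $K_1=L$.

**Remark.** Any plan that matches all of $\mu_-$ to part of $\mu_+$ leaves a probability measure unmatched, so it costs at least $\Delta_\theta$. Thus (5) says that Signed RF approximately solves an optimal partial transport problem, although no transport cost enters its definition.

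**Why cancellation is local.** Following [1], call the particles that do not come from the source *dark*. Their velocity is singular at birth, so it must be controlled through their flux. The useful fact is that the dark region has zero net charge. Restart the heat flow at noise level $\sigma/2$, separately from the positive and negative parts. The two pieces must put equal mass on the dark region at level $\sigma$, and this mass is at most $M(\sigma/2)$. Gaussian concentration then bounds the dark flux by about $M\sqrt{d+\log(1+1/M)}$. Finally, if $\mu$ is close to any probability measure in transport distance, smoothing removes its negative mass quickly, so $M$ is small.

### 2.3 Consequences in Practice

**Fidelity.** Let $\rho$ be a probability measure with $\mathcal W_\theta(\mu,\rho)\le\varepsilon$. Theorem B.6 and the triangle inequality give

$$\mathcal W_\theta(\nu,\rho)\le251\,K_\theta\,(d+L)^{\theta/2}\,\varepsilon,\qquad L=L(\varepsilon).$$

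Taking $\rho=\pi_1^+$ and $\varepsilon=\alpha\mathcal W_\theta(\pi_1^+,\pi_1^-)$ bounds the distortion of the positive model. One may also take $\rho$ to be an intended nonnegative target that $\mu$ approximates because its branch distributions were estimated. Spurious negative mass then amplifies the estimation error by at most the displayed factor.

**Anti-memorization.** In the Data Repulsive Flow of [1], $\pi_1^-$ is the empirical training distribution. If $\pi_1^+$ has a density, Theorem B.3 identifies the output exactly:

$$\nu=\pi_1^+(\,\cdot\mid\Omega_1^r),\qquad \pi_1^+(\Omega_1^r)=\frac1{1+\alpha}.$$

If this density is bounded above and away from zero near a training point, then an entire ball around that point is never sampled (Proposition B.7).

## 3 Examples

### 3.1 Both Factors in the Bound Are Necessary

**The logarithm.** Take $\mu=m\delta_{-1}-m\delta_0+\delta_D$, with $m$ small and $D$ of order $\sqrt{\log(1/m)}$. The best cancellation uses the atom at $-1$. However, the Gaussian tail of the heavy atom reaches the origin at a comparable noise level. As a result, at least a third of the negative mass is cancelled at distance $D$.

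**The dimension.** The uniform law on a hypercube and a random code of small exponential size are at distance of order $\sqrt d$. They become nearly indistinguishable after adding noise of constant variance per coordinate. If the code carries the negative mass, Signed RF cancels much of it against the hypercube, even when a positive copy of the code is available at constant distance.

Theorem C.1 turns these examples into a worst-case lower bound of order $(d+L)^{\theta/2}$.

### 3.2 Limits of the Statements

**Singular targets.** For $\mu=2\delta_0-\delta_1$, the bound $\nu\le\mu_+$ forces $\nu=\delta_0=\mu_+/2$. This is not the restriction of $\mu$ to any set. The terminal truncation formula therefore cannot be extended to general singular parts.

**Convex costs.** For $\theta>1$, the cost of matching the buffer to the negative mass can exceed the optimal partial transport cost by a power of the diameter (Remark C.2). The range $\theta\le1$ is thus the largest possible for the bound on $\Gamma$.

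## 4 Conclusion

The Signed RF sampling theorem needs no hypotheses on trajectories and extends to the returned sample. The sampler removes positive mass by a nearly optimal partial transport, and for each $\theta<1$ we determine the worst-case ratio up to constants. For $\theta=1$, a factor $L$ separates our upper and lower bounds, and we have not closed this gap. All results concern the exact ODE. They do not cover ratio estimation, clipping or time discretization.

## References

[1] R. Liao, B. Su, L. Chen, Q. Liu. Signed Rectified Flow: Negativity-controlled generation. arXiv:2607.18516, 2026.

[2] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.

[3] R. Liao et al. SIFR: Stable Signed Flow Reinforcement. arXiv:2611.09175, 2026.

[4] K. Berndl, D. Dürr, S. Goldstein, G. Peruzzi, N. Zanghì. On the global existence of Bohmian mechanics. Comm. Math. Phys., 1995.

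[5] S. Teufel, R. Tumulka. Simple proof for global existence of Bohmian trajectories. Comm. Math. Phys., 2005.

[6] K. Liu, E. Zuazua. A PDE perspective on generative diffusion models. arXiv:2511.05940.

[7] P. Bernard. Some remarks on the continuity equation. arXiv:1203.2895.

[8] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.

[9] W. Leeb, R. Coifman. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to Earth Mover's Distance. J. Fourier Anal. Appl., 2016.

[10] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. Ann. of Math., 2010.

[11] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.

[12] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inform. Theory, 2020.

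## A Related Work

**Signed flows.** Liao et al. [1] introduced the sampler and proved its conditional law for $t<1$. We reuse their Jacobian argument. They also proposed pair creation as an intuition, which Proposition B.4 makes rigorous. The follow-up [3] retains their regularity assumptions and states the truncation formula at $t=1$ by appeal to [1]. Theorem B.3 proves that formula for targets with a density. We know of no earlier transport bound on the buffer.

**Singular velocity fields.** Proving almost-sure existence by integrating path length and log-density along trajectories is a method from Bohmian mechanics [4, 5]. The general theorem of [5] requires the current to vanish wherever the density does, which fails here at every nondegenerate zero. We use a one-sided version, in which the nonintegrable term has a favorable sign. Representations of signed continuity equations by curves that may reverse time follow from Smirnov's decomposition of currents; see [7].

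**Terminal limits.** For nonnegative targets, (2) is the heat-flow transport of [8] in different coordinates. Liu and Zuazua [6] prove almost-everywhere terminal convergence for compactly supported probability targets by bounding the mean path length, and we use the same idea. Our proof of the truncation formula also uses the classical Fatou-type estimate at Lebesgue points.

**Transport and smoothing.** Optimal partial transport is studied in [10]. Leeb and Coifman [9] characterize concave-cost transport distances by multiscale semigroup norms, and Lemma B.1(b) is an elementary estimate of that kind. Our additional step is to control the mass selected by the nonlinear dynamics through $M$ alone. The random code in Appendix C uses soft covering [11], with the $\chi^2$ computation of [12].

## B Proofs and Additional Derivations

Throughout, $G$ is a standard Gaussian vector. Differentiating the Gaussian kernel gives

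$$\|\sigma\nabla u_\sigma\|_{L^1}\le\|\mu\|\,\mathbb E|G|\le\|\mu\|\sqrt d,\qquad \|\sigma\partial_\sigma u_\sigma\|_{L^1}\le\|\mu\|\,\mathbb E\big||G|^2-d\big|\le\|\mu\|\sqrt{2d}. \tag{6}$$

A *trajectory* is a maximal solution of (2) in the open set $\{(\sigma,y):\sigma>0,\ u_\sigma(y)\ne0\}$. The sign of $u$ is constant along it.

**Lemma B.1 (Decay of the negative mass).**

(a) *For $0<\theta\le1$, we have $\Delta_\theta<\infty$ and $M(\sigma)\le\min\{\alpha,\Delta_\theta/\sigma^\theta\}$.*

(b) *For $0<\theta<1$, we have $\int_0^\infty M(\sigma)\sigma^{\theta-1}d\sigma\le\Delta_\theta/(\theta(1-\theta))$.*

(c) *If the branches have second moments, then $M(\sigma)\le R^2/\sigma^2$.*

*Proof.* The plan $\mu_+\otimes\delta_0+\delta_0\otimes\mu_-$ shows that $\mathcal W_\theta(\mu,\delta_0)<\infty$. The bound $M\le\alpha$ follows from $u_\sigma\ge-\alpha\pi_1^-*\gamma_\sigma$.

Let $\rho$ be a probability measure, and let $\Pi_1-\Pi_2=\mu-\rho$. Since $\rho*\gamma_\sigma\ge0$,

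$$M(\sigma)\le\iint\big(\gamma_\sigma(z-x)-\gamma_\sigma(z-y)\big)_-\,dz\,d\Pi(x,y)\le\int\min\Big\{1,\frac{|x-y|}{\sigma}\Big\}\,d\Pi .$$

Parts (a) and (b) follow by taking infima, using

$$\min\{1,r\}\le r^\theta,\qquad \int_0^\infty\min\{1,r/\sigma\}\,\sigma^{\theta-1}d\sigma=\frac{r^\theta}{\theta(1-\theta)} .$$

For (c), Taylor's formula in $L^1$ gives

$$\|\gamma_\sigma(\cdot-h)-\gamma_\sigma+h\cdot\nabla\gamma_\sigma\|_{L^1}\le\frac{|h|^2}{2\sigma^2}\,\mathbb E|G_1^2-1|\le\frac{|h|^2}{\sigma^2}.$$

Take $h=x-\bar x$ and integrate against $\mu$. The linear term vanishes, so $M(\sigma)\le\|u_\sigma-\gamma_\sigma(\cdot-\bar x)\|_{L^1}\le R^2/\sigma^2$. ∎

**Proposition B.2 (The zero set absorbs no mass).** *Fix $\sigma>0$. For almost every $y$ with $u_\sigma(y)\ne0$, the trajectory through $(\sigma,y)$ exists on $(0,\sigma]$.*

*Proof.* Let $\tau_*(y)\ge0$ be the lower endpoint of its domain. For $0<\tau<\sigma$, the map $\Psi:y\mapsto Y_\tau$ is a diffeomorphism from the open set $\{\tau_*<\tau\}$ onto its image. Since $\partial_\sigma u+\nabla\cdot(ub)=0$, Liouville's formula gives

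$$u_\tau(\Psi(y))\det D\Psi(y)=u_\sigma(y). \tag{7}$$

Put $g=|b_\tau|+\tau|\partial_\tau u_\tau/u_\tau|$. By Tonelli's theorem, (7) and (6),

$$\int|u_\sigma(y)|\int_{\tau_*(y)}^\sigma g(\tau,Y_\tau)\,d\tau\,dy\le\int_0^\sigma\!\!\int_{u_\tau\neq0} g\,|u_\tau|\,dy\,d\tau<\infty .$$

The inner integral on the left is therefore finite for almost every $y$. Fix such a $y$ and suppose that $\tau_*>0$. The trajectory has finite length on $(\tau_*,\sigma]$, so it converges as $\tau\downarrow\tau_*$. Moreover,

$$\frac{d}{d\tau}\log|u_\tau(Y_\tau)|=\frac{\partial_\tau u}{u}-\tau\frac{|\nabla u|^2}{u^2}\le\frac{g(\tau,Y_\tau)}{\tau_*}.$$

Integrating from $\tau$ to $\sigma$ bounds $|u_\tau(Y_\tau)|$ away from zero. The limit point thus lies in $\{u\ne0\}$, and the solution extends past it. This contradicts maximality. ∎

**A measure on trajectories.** Let $\mathcal T$ be the set of trajectories whose domain has the form $(0,T)$, with $0<T\le\infty$. Evaluation at $\sigma$ identifies $\{T>\sigma\}\subset\mathcal T$ with a $G_\delta$ subset of $\mathbb R^d$. By Proposition B.2, this subset has full measure for $|u_\sigma|\,dy$. These identifications are related by flow diffeomorphisms, and they make $\mathcal T$ a standard Borel space.

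Pull $|u_\sigma|\,dy$ back to $\{T>\sigma\}$. By (7), the measure obtained at a smaller noise level restricts to this one. As $\sigma\downarrow0$, the measures therefore increase to a measure $P$ on $\mathcal T$ of mass at most $\|\mu\|$. Let $P_+$ and $P_-$ be its restrictions to positive and negative trajectories. For Borel $g\ge0$,

$$\int_{T>\sigma}g(Y_\sigma)\,dP_\pm=\int g\,(u_\sigma)_\pm\,dy . \tag{8}$$

Together with (6), this gives

$$\int\!\!\int_0^{\sigma\wedge T}|Y'_\tau|\,d\tau\,dP\le\|\mu\|\sqrt d\,\sigma . \tag{9}$$

Hence $Y_0=\lim_{\sigma\downarrow0}Y_\sigma$ exists $P$-almost everywhere, and so does $Y_T=\lim_{\sigma\uparrow T}Y_\sigma$ on $\{T<\infty\}$. By (9) and Fatou's lemma, $P$-almost every trajectory is *conical*, meaning that

$$\liminf_{\sigma\downarrow0}\frac{|Y_\sigma-Y_0|}{\sigma}<\infty .$$

Let $m_\pm$ be the image of $P_\pm$ under $Y_0$. Send $\sigma\downarrow0$ in (8), with $g$ bounded and continuous. Since $(u_\sigma)_\pm\le\mu_\pm*\gamma_\sigma$, we obtain $m_\pm\le\mu_\pm$ and $m_+-m_-=\mu$. The nonnegative measure $\mu_+-m_+=\mu_--m_-$ is dominated by two mutually singular measures, so it vanishes. Thus

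$$(Y_0)_\#P_\pm=\mu_\pm . \tag{10}$$

Define $\Omega_1^r$ to be the set of endpoints of conical trajectories that start from a seed at $t=0$. It is the image of a Borel set under a Borel map, so it is universally measurable.

**Theorem B.3 (Sampling law on the closed time interval).** *Let $\alpha>0$, and let $\pi_1^\pm$ be any probability measures with finite first moments.*

(a) *For $\pi_0$-almost every seed, $Z_t$ exists and satisfies $p_t(Z_t)>0$ on $[0,1)$. For each $t<1$, its density is $p_t\mathbf 1_{\Omega_t^r}$.*

(b) *The limit $Z_1=\lim_{t\uparrow1}Z_t$ exists almost surely. Its law $\nu$ satisfies $\nu\le\mu_+$ and $\nu(\Omega_1^r)=1$.*

(c) *Let $\mu=f\,dx+\mu^s$ be the Lebesgue decomposition. The absolutely continuous part of $\nu$ is $f\mathbf 1_{\Omega_1^r}\,dx$. If $\mu_+$ is absolutely continuous, this is all of $\nu$.*

*Proof.* (a) Consider the two kernels in (1), their spatial gradients, and the time derivative of the first kernel. All are bounded by $C(1+|w|)$, locally uniformly in $(t,x)\in[0,1)\times\mathbb R^d$. Hence $p$ is $C^1$, $j$ and $D_xj$ are continuous, and $\partial_tp+\nabla\cdot j=0$, including at $t=0$.

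Since $p_0=\gamma_1>0$, every seed has a unique local solution, and $\bigcup_{n\ge2}G_{1/n}=\mathbb R^d$. Each $\Phi_t:G_t\to\Omega_t^r$ is a $C^1$ diffeomorphism of open sets. By Proposition B.2, the solution through almost every point of $\Omega^r_{1/n}$ continues to all $t<1$. Since $\Phi_{1/n}^{-1}$ preserves null sets, almost every seed has a solution on $[0,1)$. It stays positive by continuity.

As in [1], Liouville's formula gives $p_t(\Phi_t(z))\det D\Phi_t(z)=\gamma_1(z)$. A change of variables yields the density.

(b) Call a member of $\mathcal T$ a *source trajectory* if $Y_\sigma\in U_\sigma$ for one, and hence every, $\sigma$. Call the other members *dark*. By (a), the restriction $P^r$ of $P_+$ to source trajectories is the law of the sampler in heat coordinates. Therefore $Z_t=tY_\sigma\to Y_0$ almost surely, along a conical trajectory. Eq. (10) gives $\nu\le\mu_+$.

(c) By the Lebesgue differentiation theorem, there is a Borel set $E$ such that $|\mu^s|(E)=0$, $f=0$ almost everywhere outside $E$, and every $x\in E$ satisfies

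$$f(x)\ne0,\qquad \lambda_x(B(x,r))=o(r^d)\ \text{ as }r\downarrow0,\qquad\text{where }\lambda_x=|\mu-f(x)\,\mathrm{Leb}| .$$

We claim that at most one conical trajectory ends at each $x\in E$.

Fix $A\ge1$. For $|y-x|\le A\sigma$ and $k\le2$,

$$\sigma^k|\nabla^k\gamma_\sigma(y-w)|\le C_{A,d}\,\sigma^{-d}e^{-|w-x|^2/(4\sigma^2)} .$$

The integral of the right side against $\lambda_x$ equals

$$C_{A,d}\int_0^\infty\sigma^{-d}\lambda_x(B(x,\sigma r))\,\frac r2\,e^{-r^2/4}\,dr .$$

It tends to zero by dominated convergence, because $\sup_{r>0} r^{-d}\lambda_x(B(x,r))<\infty$. Thus $u_\sigma\to f(x)$, $\sigma\nabla u_\sigma\to0$ and $\sigma^2\nabla^2u_\sigma\to0$, uniformly on $|y-x|\le A\sigma$. Consequently, for some $\sigma_0>0$,

$$u_\sigma\neq0,\qquad |b_\sigma|\le\tfrac12,\qquad\|Db_\sigma\|\le\frac1{2\sigma}\qquad\text{on the cone }\{0<\sigma\le\sigma_0,\ |y-x|\le A\sigma\}.$$

Suppose that $Y$ and $\tilde Y$ are conical and end at $x$. Choose $A$ so that each visits the cone at arbitrarily small $\sigma$. Since $|b|<A$ there, neither can leave the cone as $\sigma$ increases to $\sigma_0$. Both therefore lie in it on all of $(0,\sigma_0]$. Its sections are convex, so Grönwall's inequality gives

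$$|Y_{\sigma_0}-\tilde Y_{\sigma_0}|\le(\sigma_0/\sigma)^{1/2}\,|Y_\sigma-\tilde Y_\sigma|\le2A\sqrt{\sigma_0\sigma}\longrightarrow0 .$$

This proves the claim.

Almost every dark trajectory is conical, so almost none ends in $E\cap\Omega_1^r$. By (10), both $\mu_+-\nu$ and $\mu_-$ vanish on that set. Since $\nu(\Omega_1^r)=1$, we obtain

$$\nu|_E=\mu|_{E\cap\Omega_1^r}=f\mathbf 1_{\Omega_1^r}\,dx .$$

The remainder satisfies $\nu|_{E^c}\le\mu_+|_{E^c}$, and the latter measure is singular. It vanishes if $\mu_+$ is absolutely continuous. ∎

**Proposition B.4 (Pair creation).** *There is a finite measure $Q$ on pairs $(Y^+,Y^-)$ of trajectories, with marginals $P_+-P^r$ and $P_-$, such that $Q$-almost everywhere*

$$T^+=T^-=:T<\infty,\qquad Y_T^+=Y_T^-,\qquad u_T(Y_T^\pm)=0 .$$

*Moreover, $Q(T>\sigma)=M(\sigma)$, and $\Gamma=(Y_0^+,Y_0^-)_\#Q$ has marginals $\beta=\mu_+-\nu$ and $\mu_-$.*

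*Proof.* By (8) and $\int u_\sigma=1$, both $P_+-P^r$ and $P_-$ assign mass $M(\sigma)$ to $\{T>\sigma\}$. This mass tends to zero as $\sigma\to\infty$, by Lemma B.1(a). Hence $T<\infty$ for almost every dark trajectory. Its limit $Y_T$ exists by (9), and it lies in the zero set by maximality.

Let $\psi\in C_c^\infty((0,\infty)\times\mathbb R^d)$, and integrate its derivative along each trajectory. Source trajectories contribute zero. Fubini's theorem applies by (9), and (8) gives

$$\begin{aligned}\int\psi(T,Y_T)\,d(P_+-P^r-P_-)&=\int\!\!\int_0^T(\partial_\sigma\psi+b_\sigma\cdot\nabla\psi)(\sigma,Y_\sigma)\,d\sigma\,d(P_+-P_-)\\&=\int_0^\infty\!\!\int\big(u_\sigma\,\partial_\sigma\psi-\sigma\nabla u_\sigma\cdot\nabla\psi\big)\,dy\,d\sigma=0 .\end{aligned}$$

Here we used the heat equation and the fact that $\nabla u_\sigma=0$ almost everywhere on $\{u_\sigma=0\}$.

Thus $(T,Y_T)$ has the same image measure under $P_+-P^r$ as under $P_-$. Disintegrate both measures over this variable, and take the product of the conditional laws. This defines $Q$. The marginals of $\Gamma$ follow from (10). ∎

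In particular, $M$ is nonincreasing. For $0<\theta\le1$, define

$$\omega_\theta(m)=m\,\big(d+\log(1+1/m)\big)^{\theta/2},\qquad\omega_\theta(0)=0 .$$

This function is increasing, because its logarithmic derivative is at least $1/(2m)$.

**Lemma B.5 (Flux of the dark particles).** *For every $\sigma>0$,*

$$\int_{U_\sigma^c}\sigma|\nabla u_\sigma|\,dy\le5\,\omega_1\big(M(\sigma/2)\big).$$

*Proof.* Put $m=M(\sigma/2)$, $\kappa=\sqrt3\,\sigma/2$ and $a_\pm=(u_{\sigma/2})_\pm*\gamma_\kappa$. Then $u_\sigma=a_+-a_-$, with $\int a_+=1+m$ and $\int a_-=m$. Theorem B.3(a) gives $\int_{U_\sigma^c}u_\sigma=0$, so

$$\int_{U_\sigma^c}a_+=\int_{U_\sigma^c}a_-\le m .$$

Let $X$ have density $(u_{\sigma/2})_+/(1+m)$, independently of $G$. The event $F=\{X+\kappa G\notin U_\sigma\}$ has probability at most $m/(1+m)$. Differentiating the kernel gives

$$\kappa\int_{U_\sigma^c}|\nabla a_+|\le(1+m)\,\mathbb E\big[|G|\mathbf 1_F\big],\qquad \kappa\int|\nabla a_-|\le m\sqrt d .$$

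Both bounds vanish if $m=0$. Otherwise, take $r=\sqrt{2\log(1+1/m)}$. The Gaussian concentration inequality $\mathbb P(|G|>\sqrt d+s)\le e^{-s^2/2}$ yields

$$\mathbb E\big[|G|\mathbf 1_F\big]\le(\sqrt d+r)\,\mathbb P(F)+\int_r^\infty e^{-s^2/2}ds\le\frac m{1+m}\Big(\sqrt d+r+\sqrt{\pi/2}\Big).$$

The flux is therefore at most $\frac2{\sqrt3}\,m\,\big(2\sqrt d+r+\sqrt{\pi/2}\big)$. By Cauchy–Schwarz and $d\ge1$, this is at most $5\,\omega_1(m)$. ∎

**Theorem B.6 (Near-optimal cancellation).** *For every $0<\theta\le1$,*

$$\mathcal W_\theta(\mu,\nu)\le\int|x-y|^\theta\,d\Gamma\le20\int_0^\infty\omega_\theta(M(\sigma))\,\sigma^{\theta-1}d\sigma . \tag{11}$$

*Suppose also that the branches have second moments. Let $\varepsilon>0$ satisfy $\varepsilon\ge\Delta_\theta$, and put $L=L(\varepsilon)$. Then*

$$\int|x-y|^\theta\,d\Gamma\le250\,K_\theta\,(d+L)^{\theta/2}\,\varepsilon,\qquad K_\theta=\begin{cases}\dfrac1{\theta(1-\theta)},&\theta<1,\\[2mm] L,&\theta=1.\end{cases} \tag{12}$$

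*Proof.* The marginals of $\Gamma$ differ by $\beta-\mu_-=\mu-\nu$, which gives the first inequality in (11).

For $k\in\mathbb Z$, let $\ell_k$ be the combined length of a pair's two paths over $[2^k,2^{k+1}]\cap(0,T)$. The paths meet at $T$, and $r\mapsto r^\theta$ is subadditive. Hence

$$|Y_0^+-Y_0^-|^\theta\le\sum_k\ell_k^\theta .$$

Write $m_k=M(2^{k-1})$. By (8), Lemma B.5 and Proposition B.4,

$$\int\ell_k\,dQ\le5\cdot2^k\,\omega_1(m_k),\qquad Q(\ell_k>0)\le M(2^k)\le m_k .$$

Hölder's inequality and monotonicity now give

$$\int\ell_k^\theta\,dQ\le 5\cdot2^{k\theta}\,\omega_\theta(m_k)\le20\int_{2^{k-2}}^{2^{k-1}}\omega_\theta(M(\sigma))\,\sigma^{\theta-1}d\sigma .$$

Summing over $k$ proves (11).

For (12), we may assume $R>0$, since otherwise $\mu$ is a point mass and $\Gamma=0$. Set

$$\tilde M(s)=M(Rs),\qquad \delta=\varepsilon/R^\theta,\qquad S=e^L=e+(1+\alpha)/\delta .$$

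Then $L\ge1$ and $(1+\alpha)/S\le\delta$. We first check that

$$\int_0^S\tilde M(s)\,s^{\theta-1}ds\le3K_\theta\,\delta . \tag{13}$$

For $\theta<1$, this follows from Lemma B.1(b). For $\theta=1$, use $\tilde M(s)\le\min\{\alpha,\delta/s\}$ and split the integral at $1/S$. The result is at most $\alpha/S+2L\delta\le3L\delta$.

Considering $m\ge S^{-2}$ and $m<S^{-2}$ separately shows that $\omega_\theta(m)\le(m+S^{-2})(d+3L)^{\theta/2}$. Since $S^{\theta-2}/\theta\le K_\theta\delta$, Eq. (13) gives

$$\int_0^S\omega_\theta(\tilde M(s))\,s^{\theta-1}ds\le4K_\theta\,\delta\,(d+3L)^{\theta/2}.$$

For $s\ge S$, use $\tilde M(s)\le s^{-2}$ from Lemma B.1(c), together with $s^{\theta-1}\le1$. Substituting $s=Sw$ and applying Jensen's inequality,

$$\int_S^\infty\omega_\theta(\tilde M(s))\,s^{\theta-1}ds\le\frac1S\int_1^\infty\frac{(d+3L+3\log w)^{\theta/2}}{w^2}\,dw\le\delta\,(d+3L+3)^{\theta/2}.$$

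The right side of (11) is thus at most $100\,K_\theta R^\theta\delta\,(d+6L)^{\theta/2}$. Since $100\sqrt6<250$, this proves (12). ∎

**Proposition B.7 (An excluded ball around a negative atom).** *Let $\mu=\eta-m\delta_{x_0}$ with $m>0$. Suppose that on $B(x_0,2\varrho)$ the measure $\eta$ has a density with values in $[c_1,c_2]$, where $c_1>0$. Then, for some $r>0$, no source trajectory ends in $B(x_0,r)$.*

*Proof.* Eq. (2) is translation invariant, and we will only use that the trajectory is positive and exists for all $\sigma>0$. We may therefore take $x_0=0$. Put $\eta_\sigma=\eta*\gamma_\sigma$ and $K=4c_2/c_1$.

On $|y|\le\varrho$, the contributions to $\eta_\sigma$ and $\nabla\eta_\sigma$ from outside $B(0,2\varrho)$ tend uniformly to zero as $\sigma\downarrow0$. Hence there is $\sigma_1>0$ such that, for $\sigma\le\sigma_1$ and $|y|\le\varrho$,

$$c_1/2\le\eta_\sigma\le2c_2,\qquad\sigma|\nabla\eta_\sigma|\le2c_2\le K\eta_\sigma .$$

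If also $u_\sigma(y)>0$ and $|y|\ge K\sigma$, then

$$b_\sigma(y)\cdot\frac y{|y|}\le\frac{K\eta_\sigma-m\gamma_\sigma|y|/\sigma}{\eta_\sigma-m\gamma_\sigma}\le K .$$

Choose $r\le\sigma_1$ so small that

$$(K+1)r<\varrho,\qquad m\,(2\pi r^2)^{-d/2}e^{-(K+1)^2/2}>2c_2 .$$

Suppose that $|Y_0|<r$. While $\sigma\le r$ and $|Y_\sigma|\le\varrho$, the function $|Y_\sigma|-K\sigma$ is nonincreasing wherever it is positive. It therefore stays below $r$ throughout $[0,r]$. Thus $|Y_r|\le(K+1)r$, and the choice of $r$ gives $u_r(Y_r)<0$. This contradicts positivity. ∎

**Remark B.8 (On the hypotheses).** Theorem B.3(a) implies both trajectory assumptions of [1]. Indeed, a solution on $[0,1)$ is bounded on compact subintervals, and it has no endpoint at a time $t<1$. Finite first moments, also assumed in [1], define the branch velocities at $t=0$. Second moments are used only to pass from (11) to (12).

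## C Additional Details for the Examples

**Theorem C.1 (Matching lower bound).** *There are absolute constants $c,C_0>0$ with the following property. For all $d\ge1$, $0<\theta\le1$ and $\Lambda\ge C_0\log(2d)$, there are finitely supported branches and $0<\alpha\le1$ such that $\Delta_\theta>0$, $L(\Delta_\theta)\le\Lambda$, and*

$$\mathcal W_\theta(\mu,\nu)\ge c\,(d+\Lambda)^{\theta/2}\,\Delta_\theta .$$

*Consequently, for fixed $\theta<1$, the supremum of $\mathcal W_\theta(\mu,\nu)/\Delta_\theta$ over targets in $\mathbb R^d$ with $L\le\Lambda$ has order exactly $(d+\Lambda)^{\theta/2}$.*

*Proof.* Write $H$ for the standard normal distribution function.

**Three atoms.** Let $\mu=m\delta_{-1}-m\delta_0+\delta_D$ on the first coordinate axis, with $0<m\le1$ and $D\ge1$. This corresponds to $\alpha=m$ and $\pi_1^-=\delta_0$. The first coordinate of the flow evolves autonomously, and $\nu\le\mu_+$ is carried by the axis. We may therefore compute the dynamics in one dimension. Write $\nu=a\delta_{-1}+(1-a)\delta_D$.

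The primitive of $u_\sigma$ is

$$F_\sigma(y)=m\Big[H\Big(\frac{y+1}\sigma\Big)-H\Big(\frac y\sigma\Big)\Big]+H\Big(\frac{y-D}\sigma\Big).$$

Since $\partial_\sigma F_\sigma=\sigma\,\partial_yu_\sigma$, Eq. (2) shows that $F_\sigma(Y_\sigma)$ is constant. Letting $t\downarrow0$ identifies the constant as $H(Z_0)$, which is uniform on $(0,1)$.

For $s>0$, put

$$q_s=\min\Big\{m\Big[2H\Big(\frac1{2s}\Big)-1\Big],\ H\Big(-\frac{D+1/2}s\Big)\Big\}.$$

Then $F_s(y)\ge q_s$ for $y\ge-1/2$, and $F_\sigma(-1/2)\ge q_s$ for $\sigma\le s$. A trajectory with $H(Z_0)<q_s$ therefore has $Y_s<-1/2$, and it cannot reach $-1/2$ at any smaller noise level. It almost surely ends at $-1$. Hence

$$a\ge q_s\qquad\text{for every }s>0. \tag{14}$$

Choose $m=H(-D-1/2)$ and $s=1$. Then $a\ge m/3$. The test function $\min\{(x_1)_+,D\}^\theta$ gives

$$\mathcal W_\theta(\mu,\nu)\ge aD^\theta\ge mD^\theta/3 .$$

Comparison with $\delta_D$ gives $\Delta_\theta\le m$, and the test function $(1-|x|)_+$ gives $\Delta_\theta\ge m$. Also, $R^2\le3(D+1)^2$ and $\log(1/m)=O(D^2)$. For an absolute constant $C_1\ge1$, we conclude that

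$$L\le C_1D^2,\qquad\mathcal W_\theta(\mu,\nu)\ge\tfrac13D^\theta\Delta_\theta . \tag{15}$$

**A random code.** Let $n=d-1$ exceed a sufficiently large absolute constant. Let $A$ be uniform on $\{\pm1\}^n$, and let $B$ be the empirical measure of $N=\lceil e^{n/16}\rceil$ independent draws from $A$.

In one dimension, $\gamma_8(y\mp1)=\bar g(y)\big(1\pm\tanh(y/64)\big)$, where $\bar g$ is the average of the two densities. Independence and the product structure give

$$\mathbb E\int\frac{(B*\gamma_8-A*\gamma_8)^2}{A*\gamma_8}=\frac{\kappa^n-1}N,\qquad\kappa=1+\int\tanh^2(y/64)\,\bar g(y)\,dy\le1+\frac{65}{4096}\le e^{1/32}.$$

By Cauchy–Schwarz, we can fix a realization of $B$ with

$$\|(A-B)*\gamma_8\|_{L^1}\le e^{-n/64}. \tag{16}$$

By Hoeffding's inequality, a Hamming ball of radius $n/4$ has $A$-measure at most $e^{-n/8}$. This radius corresponds to Euclidean distance $\sqrt n$, so

$$A\{x:\operatorname{dist}(x,\operatorname{supp}B)\le\sqrt n\}\le Ne^{-n/8}\le\tfrac14 . \tag{17}$$

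On $\mathbb R^n\times\mathbb R$, take

$$\mu=(A-B)\otimes\delta_0+B\otimes\delta_{200},$$

which corresponds to $\alpha=1$ and $\pi_1^-=B\otimes\delta_0$. Comparison with $A\otimes\delta_0$ gives $\Delta_\theta\le200$. The test function $\big(1-\operatorname{dist}(x,\operatorname{supp}\pi_1^-)\big)_+$ and (17) give $\Delta_\theta\ge3/4$. Since $R=O(\sqrt d)$, we have $L\le C_2\log d$ for an absolute constant $C_2$.

Let $V_\sigma$ be the last coordinate of the sampler in heat coordinates. The density of $Y_8$ is at most $(u_8)_+$, so (16) gives

$$\mathbb P(V_8\le100)\le e^{-n/64}+H(-12.5).$$

By (8), the last coordinate moves little during the rest of sampling:

$$\mathbb E|V_8-V_0|\le\int_0^8\|\sigma\,\partial_{y_d}u_\sigma\|_{L^1}\,d\sigma\le8\|\mu\|\le24 .$$

Markov's inequality now yields

$$\nu\{x_d=0\}\le e^{-n/64}+H(-12.5)+0.24\le\tfrac12 .$$

Use the test function $\phi(x',x_d)=\min\{\operatorname{dist}(x',\operatorname{supp}B),\sqrt n\}^\theta$. Eq. (17) gives $\int\phi\,d\mu\ge\frac34n^{\theta/2}$. Since $\nu\le\mu_+$, the function $\phi$ vanishes $\nu$-almost everywhere off $\{x_d=0\}$. Hence $\int\phi\,d\nu\le\frac12n^{\theta/2}$, and

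$$L\le C_2\log d,\qquad\mathcal W_\theta(\mu,\nu)\ge\frac{(d-1)^{\theta/2}}{800}\,\Delta_\theta . \tag{18}$$

**Combining the examples.** Let $d_0$ be an absolute constant beyond which (18) holds, and take $C_0\ge\max\{C_1/\log2,\ C_2\}$. If $d\le\max\{\Lambda,d_0\}$, use (15) with $D=\sqrt{\Lambda/C_1}$. Otherwise, use (18). In both cases $L\le\Lambda$, and the ratio is at least $c\,(d+\Lambda)^{\theta/2}$ for an absolute $c>0$. The matching upper bound is Theorem B.6. ∎

**Remark C.2 (Convex costs).** In the three-atom example, take $m=1$ and $s=D$. Eq. (14) gives $a\ge1/(16D)$, and $a$ is exactly the buffer mass at $D$. For $\theta>1$, every coupling of $\beta$ with $\mu_-=\delta_0$ therefore costs at least $D^{\theta-1}/16$. Matching $\delta_0$ with $\delta_{-1}$ costs $1$. Since $R=O(D)$, no factor that is polylogarithmic in $R$ can bound this ratio.
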